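# A short proof of the risk bound for linear wavelet estimation of regression derivatives from biased data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaubey, Chesneau and Navarro bounded the $\mathbb L^p$ risk, $1\le p<\infty$, of a plug-in wavelet estimator of a regression derivative when the data are biased and the design density is unknown. We give a short, elementary proof under their assumptions: Besov smoothness, a weight and a design density bounded away from zero and infinity, a bounded derivative, boundary conditions and a moment condition. One inequality yields this theorem and their two other theorems. It also gives a strictly faster rate for the same estimator at a finer resolution level.

**AMS 2000 subject classifications:** 62G07, 62G08, 62G20.

**Keywords and phrases:** Biased data, Regression derivatives, Wavelet kernel, Sample splitting, Besov balls.

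## 1. Problem statement

Let $(U,V)$ have an unknown density $g$ on $[0,1]\times\mathbb R$, and let $h$ be the density of $U$. The data are $n\ge2$ independent pairs $(X_i,Y_i)$ drawn from the weighted density
$$
f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,w(U,V).
$$
The weight $w>0$ is given, but $\mu$ is not. For a fixed integer $m\geq0$, the target is $\varphi^{(m)}$, where $\varphi(x)=\mathbb E(V\mid U=x)$.

Chesneau and Shirazi (2014) studied wavelet estimators for $m=0$. For unbiased data, estimators that divide by an estimate of $h$ appear in Pensky and Vidakovic (2001) and, for derivatives, in Chesneau (2014). Chaubey, Chesneau and Navarro (2017), hereafter CCN, treated biased data, every $m$ and every $\mathbb L^p$ risk. Their main result is their Theorem 3.3, for unknown $h$, and theirs is the only proof of it that we know. Kou and Chesneau (2022) later considered negatively associated biased data. In the unbiased model, least squares methods avoid estimating $h$; see Monnier (2012) and Comte and Marie (2021).

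CCN compare each plug-in coefficient with the coefficient that uses the true $h$. They analyse the latter by Rosenthal's inequality. The difference requires a separate family of moment bounds and a conditional application of Rosenthal's inequality, and the case $p<2$ is then reduced to $p=2$.

Our proof dispenses with this comparison. The truncated reciprocal of $\hat h$ is bounded, so the fluctuation of the estimator about its conditional mean has the usual size, *however inaccurate $\hat h$ is*. The error of $\hat h$ matters only in that mean, where it passes through a linear operator of norm $O(2^{jm})$. One moment computation therefore covers all three estimators of CCN and every $p\ge1$. That computation is the expansion of an even power. No lemma of CCN, Rosenthal inequality or Besov embedding theorem is used.

The individual tools are classical. Bounding a wavelet kernel by a convolution kernel is standard in density estimation; see Kerkyacharian and Picard (1992) and Härdle *et al.* (1998, Chapters 8 and 10). Conditioning on a split sample is used by Schick (1986), by Liu *et al.* (2016) for an estimated design density, and by CCN in their comparison step. Our moment lemma is an elementary case of the inequality of Rosenthal (1970), and the pointwise inequality (4.4) is, up to its constant, taken from CCN. The contribution here is the shorter argument and the sharper bound it gives.

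Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Fix $p\in[1,\infty)$. For a random function $Z$ on $[0,1]$, we use the norm
$$
|||Z|||=\big(\mathbb E\|Z\|_p^p\big)^{1/p}=\Big(\int_0^1\mathbb E|Z(x)|^p\,dx\Big)^{1/p}.
$$

### 2.1. Wavelet basis

As in CCN, we take the orthonormal basis of Cohen *et al.* (1993) on $[0,1]$, built from the Daubechies wavelets *db2N* with $N\ge5m$. Its scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$ are indexed by $j\ge\tau$ and $k\in\Lambda_j=\{0,\dots,2^j-1\}$, where $\tau$ is a fixed integer. For each $j\geq\tau$, a function $v\in\mathbb L^2([0,1])$ has the expansion
$$
v=\sum_{k\in\Lambda_j}c_{j,k}\phi_{j,k}+\sum_{\ell\ge j}\sum_{k\in\Lambda_\ell}d_{\ell,k}\psi_{\ell,k},
\qquad c_{j,k}=\int_0^1v\phi_{j,k},\quad d_{\ell,k}=\int_0^1v\psi_{\ell,k}.\tag{2.1}
$$

The basis functions, including those at the boundary, are normalized dilates and translates of finitely many compactly supported $\mathcal C^m$ functions. Hence, for some constant $L$, they vanish when $|2^jx-k|>L$ and satisfy
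$$
|\phi_{j,k}|,\ |\psi_{j,k}|\le L2^{j/2},\qquad |\phi_{j,k}^{(m)}|\le L2^{j(m+1/2)}.\tag{2.2}
$$
In particular, at most $2L+1$ indices $k$ contribute at a given point and level.

### 2.2. Besov balls

For $s\in(0,N)$, $q,r\in[1,\infty]$ and $M>0$, we write $v\in B^s_{q,r}(M)$ when
$$
2^{\tau(1/2-1/q)}\|c_{\tau,\cdot}\|_{\ell^q}
+\Big\|\big(2^{j(s+1/2-1/q)}\|d_{j,\cdot}\|_{\ell^q}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.
$$
This is the definition in CCN, up to relabelling the radius. We need only its consequence
$$
\|d_{j,\cdot}\|_{\ell^q}\le M2^{-j(s+1/2-1/q)},\qquad j\ge\tau.\tag{2.3}
$$

### 2.3. Linear wavelet estimation

Let $I,J\subseteq\{1,\dots,n\}$ be nonrandom sets, each with at least $n/3$ elements, and put $w_i=w(X_i,Y_i)$. To a function $b$ on $[0,1]\times\mathbb R$ we associate the estimator
$$
\hat v=\sum_{k\in\Lambda_j}\hat c_{j,k}\phi_{j,k},\qquad
\hat c_{j,k}=(-1)^m\frac{\hat\mu}{|I|}\sum_{i\in I}\frac{b(X_i,Y_i)}{w_i}\phi_{j,k}^{(m)}(X_i),\qquad
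\frac1{\hat\mu}=\frac1{|J|}\sum_{i\in J}\frac1{w_i}.\tag{2.4}
$$
The three estimators of CCN all have this form.

Resolution levels are integers $j\ge\tau$ with $2^j\le C_0n$, for a fixed $C_0$. The notation $2^j\asymp n^\gamma$ means that $2^j/n^\gamma$ stays between two positive constants. It includes the choice $2^j=[n^\gamma]$ of CCN, where $[\cdot]$ is the integer part.

## 3. Results

Constants $C$ may depend on $p$, $m$, the basis, the smoothness parameters and the constants in the hypotheses. They never depend on $n$ or on the levels.

### 3.1. Assumptions

The hypotheses are those of CCN, with the same numbering. For some positive constants $c_2,c_3,C_1,\dots,C_4$,
$$\varphi^{(l)}(0)=\varphi^{(l)}(1)=0,\qquad 0\le l\le m,\tag{3.1}$$
$$|\varphi^{(m)}|\le C_1,\tag{3.2}$$
$$c_2\le w\le C_2,\tag{3.3}$$
$$c_3\le h\le C_3,\tag{3.4}$$
$$\sup_{x\in[0,1]}\int_{\mathbb R}|y|^{2p}g(x,y)\,dy\le C_4.\tag{3.5}$$

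Let $\kappa$ be the smallest even integer that is at least $p$. Then $p\le\kappa\le2p$.

### 3.2. A general risk bound

**Proposition 3.1.** *Assume (3.3), and let $B$ be a nonrandom constant. Let $b$ be a measurable function, possibly depending also on $W=((X_i,Y_i))_{i\notin I}$, such that*
$$
\sup_{u\in[0,1]}\int_{\mathbb R}\big(1+|b(u,y)|^\kappa\big)g(u,y)\,dy\le B.\tag{3.6}
$$
*Put $\bar b(u)=\int_{\mathbb R}b(u,y)g(u,y)\,dy$. Let $t$ be a nonrandom function with $t^{(m)}\in B^s_{q,r}(M)$, $|t^{(m)}|\le B$, and $t^{(l)}(0)=t^{(l)}(1)=0$ for $0\le l<m$. If $0<\sigma\le s+\min(1/p-1/q,0)$, the estimator (2.4) satisfies*
$$
|||\hat v-t^{(m)}|||\le C\Big(2^{j(m+1/2)}n^{-1/2}+2^{jm}\,|||\bar b-t|||+2^{-j\sigma}\Big).
$$

### 3.3. Estimation of $\varphi^{(m)}$ with $h$ known, and estimation of $h$

Take $I=J=\{1,\dots,n\}$ in (2.4). The choice $b(u,y)=y/h(u)$, $j=j_0$ defines $\hat\varphi_1^{(m)}$. The choice $b=1$, $m=0$, $j=j_1$ defines $\hat h$.

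**Theorem 3.1** (CCN, Theorem 3.1). *Assume (3.1)–(3.5) and $\varphi^{(m)}\in B^s_{q,r}(M)$, where $s_*=s+\min(1/p-1/q,0)>0$. If $2^{j_0}\asymp n^{1/(2s_*+2m+1)}$, then*
$$
\mathbb E\|\hat\varphi_1^{(m)}-\varphi^{(m)}\|_p^p\le Cn^{-s_*p/(2s_*+2m+1)}.
$$

**Theorem 3.2** (CCN, Theorem 3.2). *Assume (3.3), (3.4) and $h\in B^s_{q,r}(M)$, where $s_*=s+\min(1/p-1/q,0)>0$. If $2^{j_1}\asymp n^{1/(2s_*+1)}$, then*
$$
\mathbb E\|\hat h-h\|_p^p\le Cn^{-s_*p/(2s_*+1)}.
$$

### 3.4. Estimation of $\varphi^{(m)}$ with $h$ unknown

Now compute $\hat h$ from the second half of the sample, that is, with $I=J=\{[n/2]+1,\dots,n\}$. Set
$$
a(u)=\begin{cases}1/\hat h(u)&\text{if }|\hat h(u)|\ge c_3/2,\\ 0&\text{otherwise.}\end{cases}
$$
The plug-in estimator $\hat\varphi_2^{(m)}$ of CCN is (2.4) with
$$
b(u,y)=y\,a(u),\qquad I=\{1,\dots,[n/2]\},\qquad J=\{1,\dots,n\},\qquad j=j_2.
$$
Part (i) below is their main theorem, and part (ii) is the improvement.

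**Theorem 3.3.** *Let $p\geq1$ and $p_*=\max(p,2)$. Assume (3.1)–(3.5), $\varphi^{(m)}\in B^{s_1}_{q_1,r_1}(M_1)$ and $h\in B^{s_2}_{q_2,r_2}(M_2)$, where*
$$
s_*=s_1+\min(1/p_*-1/q_1,0)>0,\qquad s_o=s_2+\min(1/p_*-1/q_2,0)>0.
$$
*Take $2^{j_1}\asymp n^{1/(2s_o+1)}$.*

*(i) If $2^{j_2}\asymp n^{2s_o/((2s_o+1)(2s_*+2m+1))}$, then*
$$
\mathbb E\|\hat\varphi_2^{(m)}-\varphi^{(m)}\|_p^p\le Cn^{-2s_*s_op/((2s_o+1)(2s_*+2m+1))}.
$$

*(ii) More generally, if $2^{j_2}\asymp n^\gamma$ with*
$$
0<\gamma\le\gamma_*=\min\Big(\frac1{2s_*+2m+1},\ \frac{s_o}{(2s_o+1)(s_*+m)}\Big),
$$
*then $\mathbb E\|\hat\varphi_2^{(m)}-\varphi^{(m)}\|_p^p\le Cn^{-\gamma s_*p}$.*

*Both parts also hold with $p$ in place of $p_*$.*

**Remark 3.1.** The choice $\gamma=\gamma_*$ always gives a strictly faster rate than (i). If $s_o\ge s_*+m$, it gives $n^{-s_*p/(2s_*+2m+1)}$. With $p$ in place of $p_*$, this is exactly the rate of Theorem 3.1 for known $h$. We make no claim of minimax optimality.

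## 4. Proofs

**Lemma 4.1.** *Let $Z_1,\dots,Z_\nu$ be i.i.d. with $\mathbb E|Z_1|^l\le\delta$ for $l=2,\dots,\kappa$. Then*
$$
\mathbb E\Big|\sum_{i=1}^\nu(Z_i-\mathbb EZ_i)\Big|^\kappa\le C_\kappa(1+\nu\delta)^{\kappa/2},
$$
*where $C_\kappa$ depends only on $\kappa$.*

**Proof of Lemma 4.1.** The centred variables have $l$-th absolute moments at most $2^l\delta$. Since $\kappa$ is even, we may drop the absolute value and expand the power. A product in which some index occurs exactly once has mean zero. Any other product has $k\le\kappa/2$ distinct indices and mean at most $2^\kappa\delta^k$. There are at most $\nu^kk^\kappa$ products with $k$ distinct indices, so the total is at most $2^\kappa\sum_{k=1}^{\kappa/2}k^\kappa(\nu\delta)^k$. $\square$

**Proof of Proposition 3.1.** Define
$$
K(x,u)=(-1)^m\sum_{k\in\Lambda_j}\phi_{j,k}(x)\phi_{j,k}^{(m)}(u),\qquad Tv(x)=\int_0^1K(x,u)v(u)\,du.
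$$
By (2.2) and the support property,
$$
|K(x,u)|\le C2^{j(m+1)}\mathbf 1_{\{|x-u|\le2L2^{-j}\}}.\tag{4.1}
$$
We have $\hat v=\rho S$, where
$$
\rho=\frac{\hat\mu}\mu,\qquad S(x)=\frac1{|I|}\sum_{i\in I}\frac\mu{w_i}\,b(X_i,Y_i)K(x,X_i).
$$
Both $\mu$ and $\hat\mu$ lie in $[c_2,C_2]$, so $\rho$ is bounded. The identity $\hat v-t^{(m)}=\rho(S-t^{(m)})+(\rho-1)t^{(m)}$ therefore gives
$$
|||\hat v-t^{(m)}|||\le C\Big(|||S-T\bar b|||+|||T(\bar b-t)|||+\|Tt-t^{(m)}\|_p+|||\rho-1|||\Big).\tag{4.2}
$$

*Upper bound for $S-T\bar b$.* Fix $x$ and condition on $W$. Then $b$ is fixed, and the variables
$$
Z_i=2^{-j(m+1)}\frac{\mu}{w_i}\,b(X_i,Y_i)K(x,X_i),\qquad i\in I,
$$
are i.i.d. Since $(\mu/w)f=g$, their mean is $2^{-j(m+1)}T\bar b(x)$. For $2\le l\le\kappa$, (3.3), (4.1) and (3.6) give
$$
\mathbb E(|Z_i|^l\mid W)\le C\int_{\{u\in[0,1]:\,|u-x|\le2L2^{-j}\}}\int_{\mathbb R}|b(u,y)|^lg(u,y)\,dy\,du\le C2^{-j}.
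$$
Lemma 4.1, together with $n/3\le|I|\le n$ and $2^j\le C_0n$, yields
$$
\mathbb E\big(|S(x)-T\bar b(x)|^\kappa\mid W\big)\le C\Big(\frac{2^{j(m+1)}}n\Big)^\kappa(n2^{-j})^{\kappa/2}.
$$
This bound is uniform in $x$ and $W$. As $p\le\kappa$, it follows that $|||S-T\bar b|||\le C2^{j(m+1/2)}n^{-1/2}$.

*Upper bound for $T(\bar b-t)$.* The right side of (4.1) is a function of $x-u$ with integral $C2^{jm}$. Young's convolution inequality $\|F*G\|_p\le\|F\|_1\|G\|_p$ gives
$$
|||T(\bar b-t)|||\le C2^{jm}\,|||\bar b-t|||.
$$

*Upper bound for $Tt-t^{(m)}$.* Integrating by parts $m$ times, with vanishing boundary terms, we get $(-1)^m\int t\phi_{j,k}^{(m)}=\int t^{(m)}\phi_{j,k}$. So $Tt$ is the first sum in the expansion (2.1) of $t^{(m)}$. The remaining levels satisfy
$$
\Big\|\sum_{k\in\Lambda_\ell}d_{\ell,k}\psi_{\ell,k}\Big\|_p
\le C2^{\ell(1/2-1/p)}\|d_{\ell,\cdot}\|_{\ell^p}
\le C2^{\ell(1/2-1/p+\max(1/p-1/q,0))}\|d_{\ell,\cdot}\|_{\ell^q}
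\le C2^{-\ell\sigma}.
$$
The first step holds because at most $2L+1$ terms are nonzero at any point and $\|\psi_{\ell,k}\|_p\le C2^{\ell(1/2-1/p)}$. The second compares norms on $\mathbb R^{2^\ell}$, and the third is (2.3). Summing over $\ell\ge j$ gives $\|Tt-t^{(m)}\|_p\le C2^{-j\sigma}$.

*Upper bound for $\rho-1$.* We have $|\rho-1|\le C_2|1/\hat\mu-1/\mu|$. Here $1/\hat\mu$ is an average of $|J|\ge n/3$ bounded i.i.d. variables with mean $\iint f/w=1/\mu$. Lemma 4.1 with a constant $\delta$ gives $|||\rho-1|||\le Cn^{-1/2}$, which is absorbed by the first bound.

Inserting the four bounds in (4.2) proves the proposition. $\square$

**Proof of Theorem 3.1.** Since $|y|^\kappa\le1+|y|^{2p}$, assumptions (3.4) and (3.5) imply (3.6) whenever $|b(u,y)|\le2|y|/c_3$. This covers $b(u,y)=y/h(u)$, for which $\bar b=\varphi$. Apply Proposition 3.1 with $t=\varphi$ and $\sigma=s_*$. The middle term vanishes, and the other two are of order $n^{-s_*/(2s_*+2m+1)}$. $\square$

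**Proof of Theorem 3.2.** Apply Proposition 3.1 with $m=0$, $b=1$ and $t=\bar b=h$. Condition (3.6) follows from (3.4), and there is no boundary condition. For any $I,J$ as in Subsection 2.3 and any $0<\sigma\le s+\min(1/p-1/q,0)$, we obtain
$$
|||\hat h-h|||\le Cn^{-\sigma/(2\sigma+1)}\qquad\text{when }2^{j_1}\asymp n^{1/(2\sigma+1)}.\tag{4.3}
$$
Take $\sigma=s_*$. $\square$

**Proof of Theorem 3.3.** The function $b(u,y)=y\,a(u)$ depends only on observations outside $I$. Since $|a|\le2/c_3$, it satisfies (3.6) as in the proof of Theorem 3.1. Moreover $\bar b=\varphi ha$, and
$$
|ha-1|\le\frac2{c_3}|\hat h-h|.\tag{4.4}
$$
Indeed, where $|\hat h|\ge c_3/2$ the left side equals $|h-\hat h|/|\hat h|$. Elsewhere it equals $1$, while $|\hat h-h|>c_3/2$.

Because $p_*\ge p$, we may take $\sigma=s_o$ in (4.3) and $\sigma=s_*$ in Proposition 3.1. This is the only property of $p_*$ that we use. Put $\beta=s_o/(2s_o+1)$. Integrating (3.2) repeatedly from $0$ and using (3.1) gives $|\varphi|\le C_1$. Hence (4.4) and (4.3) imply $|||\bar b-\varphi|||\le Cn^{-\beta}$, and Proposition 3.1 with $t=\varphi$ becomes
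$$
|||\hat\varphi_2^{(m)}-\varphi^{(m)}|||\le C\Big(2^{j_2(m+1/2)}n^{-1/2}+2^{j_2m}n^{-\beta}+2^{-j_2s_*}\Big).
$$

Let $2^{j_2}\asymp n^\gamma$. The condition $\gamma\le\gamma_*$ says that $\gamma(s_*+m+1/2)\le1/2$ and $\gamma(s_*+m)\le\beta$. All three terms are then at most $Cn^{-\gamma s_*}$, which proves (ii). Part (i) is the case $\gamma=\beta/(s_*+m+1/2)$, for which both inequalities are strict because $0<\beta<1/2$. $\square$
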